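# On the Least Order of a Nervous Net without Inhibition

Claude

*Autonomous unpublished manuscript*

The order of a McCulloch–Pitts net is the least number of neurons whose removal destroys all its circles. We ask what order an event demands of a net that has no inhibitory synapse and starts from rest. The question is answered exactly for every event that persists when impulses are added and depends on the lengths of pauses only modulo a fixed number. For such an event the least order is computable, and is decided by what the net must remember of sustained stimuli. Whatever it must remember of transient stimuli can be carried by the same cyclic neurons, with a lag of two synaptic delays. Thus counting impulses requires order one, recognizing a sequence of afferents requires one cyclic neuron for each run in it, and detecting that several distinct afferents have fired requires as many as the length of the shortest superimposed code. Every positive order is required by some event of a single afferent. It is also shown that one inhibitory synapse suffices to bring any excitatory net down to order one.

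## 1. Introduction.

McCulloch and Pitts (1943) introduced the order of a net and proposed it as a measure of how complex the net's behavior is. Their treatment of a net of order $p$ is organized around the $2^p$ states of a smallest set of neurons meeting every circle. But a circle may be long, and a single neuron upon it may pass many independent impulses in turn. Friedman (1966) showed that for synchronous switching circuits one feedback loop is always enough. If inhibition is freely available, therefore, order says little about behavior.

Sharing a neuron in turns ordinarily requires a clock. A net can start one at its first impulse, provided that later impulses are kept from starting it again, and this is an act of inhibition. In a purely excitatory net, any clock that an impulse starts is started in every phase by a train of impulses. It is thus natural to ask whether the proposal of McCulloch and Pitts is correct for excitatory nets and, if so, what the order measures. We have not found this question treated.

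Several neighboring facts are known. Kleene (1956) identified the events realizable by nets as the regular ones. Ameloot and Van den Bussche (2015) showed that for nets with positive weights they are, up to a delay, the monotone regular ones. Unger (1957) related the number of feedback loops in an asynchronous circuit to its number of stable states. The fixed points of a Boolean network are determined by a set of vertices meeting all cycles (Aracena, 2008), and for monotone networks their ordering is so determined as well (Aracena, Richard and Salinas, 2017). Our lower bound, Theorem 1, adds to this last observation the familiar convergence of a monotone system after a step in its input.

The principal result is the converse, Theorem 2. The lower bound takes account only of stimuli sustained until the net has settled. The event may require in addition an arbitrarily large memory for isolated impulses, for their number and for their sequence. We show that, for the events considered, this memory never costs another cyclic neuron, although the net has no clock with which to arrange it. The construction superposes codes, as do Kautz and Singleton (1964), and the codes tolerate unknown shifts, as do those of Massey and Mathys (1985). What must be added is that the net writes each code on the evidence of codes already written, and must remain correct when any of its circles becomes full.

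## 2. The Theory: Nets without Inhibition.

We adopt the following assumptions.

1. Time is counted in synaptic delays, and at each time a neuron either fires or is silent.
2. There are $n$ afferents, with no synapses upon them. Every other neuron has a threshold of at least one. It fires at $t+1$ just when the number of its synapses from neurons firing at $t$ reaches that threshold.
3. No synapse is inhibitory.
4. Nothing fires before time 1.

Such a net is called *excitatory*. Write $[n]=\{1,\dots,n\}$. The set $x(t)\subseteq[n]$ of afferents firing at $t$ is a *volley*. Let $V$ be the set of the other neurons, and $X(t)\subseteq V$ those firing at $t$. Then
$$X(t+1)=G(X(t),x(t)),$$
where $G$ is monotone in both arguments and $G(\emptyset,\emptyset)=\emptyset$. A *cyclic set* is a smallest set of neurons meeting every circle, and its size is the *order*.

An *event* $E$ is a nonempty set of finite sequences of volleys. We require that it not contain the empty sequence, and that membership be unaffected by initial silence. It *holds at* $t$ if $x(1)\cdots x(t)\in E$. A net *realizes* it with *lag* $d$ if some neuron of $V$ fires at $t+d$ exactly when $E$ holds at $t$, for every input and every $t$.

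We call $E$ *elastic, of period* $\ell$, if

- it is preserved when volleys are enlarged, and
- $uv\in E$ if and only if $u\,\emptyset^{\ell}\,v\in E$, for all sequences $u,v$.

For $\ell=1$ the second condition says that pauses do not matter. Our problem is to find the least order of an excitatory net that realizes a given elastic event with any lag.

Fix $E$ and $\ell$. A *letter* is a pair $(c,r)$ consisting of a volley and a *phase* $r\in\mathbb Z_\ell$. It is *silent* if $c=\emptyset$. Let $\Gamma$ be the set of letters, with $(c,r)\le(c',r')$ when $c\subseteq c'$ and $r=r'$. For words over $\Gamma$, write $w\preceq w'$ if $w$ is letter by letter below a subsequence of $w'$. The empty word is $\varepsilon$. The *rotation* $w+r$ adds $r$ to every phase. Times are read modulo $\ell$ when used as phases, so that the input up to time $t$ is recorded by the word
$$u_t=(x(1),1)\cdots(x(t),t),\qquad u_t=\varepsilon\ \text{ for }t\le0 .$$

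**LEMMA 1.** *There is a finite set $B$ of nonempty words without silent letters such that $E$ holds at $t$ if and only if $b+t\preceq u_t$ for some $b\in B$.*

Call the word $u_t-t$, with its silent letters deleted, the skeleton of $x(1)\cdots x(t)$. Two sequences with the same skeleton differ only in initial silence and by multiples of $\ell$ in their pauses. Hence both or neither belong to $E$. Suppose the skeleton of a member of $E$ is $\preceq$ that of another sequence. By deleting impulses from the second we can give it the skeleton of the first, so it too is a member. By the theorem of Higman (1952), every set of words over a finite ordered alphabet has finitely many minimal elements under $\preceq$. Take for $B$ the minimal skeletons of members of $E$. ∎

We call $B$ the *basis*, and let $N$ be the greatest length of its words. Let $W$ be the set of all prefixes, including $\varepsilon$, of rotations of words of $B$. Put
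$$E_r=\{w:\ b+r\preceq w\text{ for some }b\in B\}.$$
Write $w\sqsubseteq w'$ if $wz\in E_r$ implies $w'z\in E_r$ for all words $z$ and all phases $r$. Write $w\equiv w'$ if this holds in both directions.

The relation $\sqsubseteq$ is transitive, is implied by $\preceq$, and is preserved when the same word is appended to both sides. Inserting or deleting silent letters gives an equivalent word. So does replacing more than $N$ consecutive copies of a letter by $N$ copies. The *prolongation* $\hat w$ is obtained from $w$ by repeating each letter $N$ times.

A *register of width* $p$ is a map $\delta$ that assigns to each $Z\subseteq[p]\times\mathbb Z_\ell$ and each $\gamma\in\Gamma$ a set $\delta(Z,\gamma)\subseteq[p]\times\mathbb Z_\ell$, subject to three conditions.

1. It is monotone in $Z$ and in $\gamma$.
2. $\delta(Z,\gamma)=Z$ when $\gamma$ is silent.
3. $\delta(Z+1,\gamma+1)=\delta(Z,\gamma)+1$, the additions acting on phases.

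It follows that $Z\subseteq\delta(Z,\gamma)$ always. Define $S(\varepsilon)=\emptyset$ and $S(w\gamma)=\delta(S(w),\gamma)$. Then $w\preceq w'$ implies $S(w)\subseteq S(w')$. The register *serves* $E$ if
$$S(w)\subseteq S(w')\quad\text{implies}\quad\hat w\sqsubseteq\hat w' .\tag{1}$$
A register is thus required to distinguish only prolonged words. The *width of* $E$ is the least width of a register that serves it.

**THEOREM 1.** *If an excitatory net of order $p$ realizes an elastic event with any lag, then a register of width $p$ serves that event.*

For $X\subseteq V\times\mathbb Z_\ell$, let $X_r\subseteq V$ be its section at phase $r$. With the letter $\gamma=(c,r_0)$ associate the periodic stimulus $\pi_\gamma$, which is $c$ at phase $r_0$ and $\emptyset$ at other phases. Define a monotone map $G_\gamma$ by
$$(G_\gamma X)_{r+1}=G(X_r,\pi_\gamma(r)).$$
If the net is in the state $X_t$ at time $t$ and receives $\pi_\gamma$ for $j$ steps, it arrives at the state $(G_\gamma^jX)_{t+j}$. Let $G_0$ be the map belonging to the silent letters, and $F$ its set of fixed points. Note that $\emptyset\in F$.

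Take a multiple $M$ of $\ell$ with $M\ge\ell\max(N,|V|)$. For $X\in F$ we have $X=G_0X\subseteq G_\gamma X$. The iterates under $G_\gamma$ therefore increase, and within $M$ steps reach a fixed point $X'$ of $G_\gamma$. Since $G_0X'\subseteq X'$, the iterates of $X'$ under $G_0$ decrease, and within $M$ steps reach a member of $F$. Thus
$$X\cdot\gamma=G_0^MG_\gamma^MX$$
defines an action of the letters on $F$. It is monotone in both arguments, is trivial for silent letters, and commutes with rotation.

Let $C$ be a cyclic set, identified with $[p]$, and write $X^C=X\cap(C\times\mathbb Z_\ell)$. For $X,X'\in F$,
$$X^C\subseteq X'^C\quad\text{implies}\quad X\subseteq X'.\tag{2}$$
Indeed, the neurons outside $C$ can be listed so that each receives synapses only from afferents, from $C$, and from its predecessors in the list. The inclusion follows by induction along the list, for all phases at once. Now put
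$$\delta(Z,\gamma)=Z\cup\bigcup\{(X\cdot\gamma)^C:\ X\in F,\ X^C\subseteq Z\}.$$
This is a register. By (2), $\delta(X^C,\gamma)=(X\cdot\gamma)^C$ for $X\in F$, and so $S(w)=(\emptyset\cdot w)^C$.

Suppose $S(w)\subseteq S(w')$. Then $\emptyset\cdot w\subseteq\emptyset\cdot w'$ by (2). Present $w$ to the net by giving, for each of its letters $\gamma$, first $M$ steps of $\pi_\gamma$ and then $M$ steps of silence. The record of this input is equivalent to $\hat w$. Present $w'$ in the same way, and equalize the lengths by initial silence, which is a multiple of $\ell$. The first state reached is then contained in the second.

Given $z$ and $r$, continue both inputs by the same further input, chosen so that its record is $z$ apart from silent letters and so that it ends at phase $r$. The inclusion of states persists. If the output reports $E$ in the first case, it therefore does so in the second. This proves (1). ∎

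For the converse we need sets whose translates behave independently.

**LEMMA 2.** *Given a finite set $I$ and a number $q$, there are a multiple $L$ of $\ell$ and sets $U_\iota\subseteq\mathbb Z_L$, for $\iota\in I$, with the following property. Let at most $q$ distinct pairs $(\iota,s)\in I\times\mathbb Z_L$ be divided into two classes. Then each residue class modulo $\ell$ contains a point that lies in $s+U_\iota$ for every pair of the first class and for no pair of the second.*

Decide each membership in each $U_\iota$ by a fair coin, and fix one requirement. Whether a point $a$ meets it depends on the distinct coins $(\iota,a-s)$, and it does so with probability at least $2^{-q}$. A point shares coins with at most $q^2$ points, itself included. The given residue class therefore contains at least $L/(\ell q^2)$ points with mutually disjoint sets of coins. So the requirement fails with probability at most $(1-2^{-q})^{L/(\ell q^2)}$. There are at most $\ell(2|I|L+1)^q$ requirements, and for large $L$ all can be met. ∎

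**THEOREM 2.** *If a register of width $p$ serves an elastic event, then an excitatory net of order at most $p$ realizes that event with lag two.*

Each of $p$ neurons will carry a pattern of $L$ places. An occurrence of a word will be entered at the intersection of several translated sets, one for each of its letters, the translation being the time of that letter. Repeating some of the letters may fill much of the pattern, but the entries stay confined by the letters that were not repeated. A pattern can fill completely only when the register says that this is harmless.

*The tokens.* Let $\langle w\rangle$ denote the class of $w$ under rotation. Let $I$ consist of the pairs $(\langle w\rangle,j)$ with $w\in W$ and $1\le j\le|w|$. Put
$$h=p\ell N|\Gamma|,\qquad q=N+h|I|,$$
and take $L$ and the sets $U_{\langle w\rangle,j}$ from Lemma 2. Put $K=NL+2$. Times are read modulo $L$ when used as points of $\mathbb Z_L$.

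A *token* is a tuple $\kappa=(w;s_1,\dots,s_k)$, where $w=(c_1,r_1)\cdots(c_k,r_k)\in W$ and each *date* $s_j\in\mathbb Z_L$ is congruent to $r_j$ modulo $\ell$. Its *trace* is
$$D(\kappa)=\bigcap_{j=1}^k\bigl(s_j+U_{\langle w\rangle,j}\bigr).$$
A prefix of a token consists of a prefix of its word with the corresponding dates.

We define signals $y_1,\dots,y_p$ and an output signal by recursion on time. All vanish for $t\le0$.

- The token $\kappa$ is *legible at* $\tau$ if $y_i(t')=1$ for all $i$ and all $t'\in(\tau-L,\tau]$ such that $(i,t')\in S(w)$ and $t'\in D(\kappa)$. In particular, the empty token is always legible.
- The token $\kappa$ is *active at* $t$ if the following holds for some $\tau\in[t-K,t-2]$ and some $j\in\{0,\dots,k\}$. Its prefix of length $j$ is legible at $\tau$, and there are times $\tau<t_{j+1}<\dots<t_k\le t$ with $t_m\equiv s_m\pmod L$ and $x(t_m)\supseteq c_m$ for $j<m\le k$.
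- $y_i(t)=1$ if and only if some token $\kappa$ active at $t$ has $(i,t)\in S(w)$ and $t\in D(\kappa)$.
- The output is 1 at $t$ if and only if some token active at $t$ has its word in $B+t$.

*The net.* Adding one to all phases and dates translates $S(w)$ and $D(\kappa)$ by one. These rules are therefore the same at every time. Each is a finite disjunction of conjunctions. The conjuncts assert that an afferent fired at a time in $(t-K,t]$, or that some $y_i$ was 1 at a time in $(t-K-L,t-2]$.

No conjunction is empty. If $j<k$, the volley $c_k$ supplies a conjunct. If $j=k$, legibility supplies one, because $D(\kappa)$ meets every residue class modulo $\ell$ and $S(w)\ne\emptyset$. The last fact is immediate in the rule for $y_i$. In the rule for the output, $S(w)=\emptyset$ would give $w\preceq\hat w\sqsubseteq\varepsilon$ by (1), whereas $w\in E_t$ and $\varepsilon\notin E_t$. In particular the rules also yield zero for $t\le 0$.

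Provide a neuron for each conjunction, firing at $t+1$, and a neuron for each disjunction, firing at $t+2$. The required arguments are all available by time $t$, and chains of relays bring them at the right moments. This net is excitatory, and each of its circles passes through one of the $p$ neurons that signal $y_1,\dots,y_p$. It remains to prove that the output is correct.

*No occurrence is missed.* Suppose $w\in W$ occurs in the input at times $t_1<\dots<t_k\le t$, meaning that $t_j\equiv r_j\pmod\ell$ and $x(t_j)\supseteq c_j$. We claim that $(w;t_1,\dots,t_k)$ is active at $t$. For $t\le0$ only $\varepsilon$ occurs, and the claim is clear.

For larger $t$, consider the $N+1$ disjoint intervals $(\tau-L,\tau]$ with $\tau=t-2-mL$ and $0\le m\le N$. One of them contains none of the $t_j$. The prefix that occurs before this interval is, by induction on $t$, active throughout it. That prefix is therefore legible at $\tau$. The remaining letters occur after $\tau$, which proves the claim. By Lemma 1, the output is 1 whenever $E$ holds.

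*No occurrence is invented.* Fix the input. For the purpose of the proof only, we follow it with an increasing set $Z(t)\subseteq[p]\times\mathbb Z_\ell$, empty for $t\le0$. Let $\gamma_t=(x(t),t)$, and call $t$ *marked* if
$$\delta(Z(t-1),\gamma_t)\ne Z(t-1).$$
If $t$ is the $N$th marked time bearing the letter $\gamma_t$ since $Z$ last changed (or since the start), put $Z(t)=\delta(Z(t-1),\gamma_t)$. Otherwise put $Z(t)=Z(t-1)$.

The set $Z$ takes at most $p\ell$ values other than the full set. Under each of these there are at most $N|\Gamma|$ marked times, and under the full set there are none. Hence the set $H\subseteq\mathbb Z_L$ of residues of all marked times has at most $h$ elements.

Let $z$ be the word of the letters at which $Z$ has changed up to time $t$. Then $Z(t)=S(z)$ and $\hat z\preceq u_t$. If $S(w)\subseteq Z(t)$, then $w\preceq\hat w\sqsubseteq\hat z\preceq u_t$ by (1). Thus
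$$S(w)\subseteq Z(t)\quad\text{implies}\quad w\sqsubseteq u_t.\tag{3}$$

Call a token with word $w$ *sound at* $t$ if both of the following hold:

- (a) $w\sqsubseteq u_t$;
- (b) either $S(w)\subseteq Z(t)$, or one of its dates lies in $H$.

We show by induction on $t\ge1$ that every token active at $t$ is sound at $t$.

First let $\kappa=(w;s_1,\dots,s_k)$ be legible at some $\tau\le t-2$. We show that it is sound at $\tau$. If $S(w)\subseteq Z(\tau)$, this follows from (3). Otherwise choose $(i,r)\in S(w)\setminus Z(\tau)$. Apply Lemma 2 with the pairs $((\langle w\rangle,j),s_j)$ as the first class, and all other pairs in $I\times H$ as the second. We obtain a point $a\equiv r\pmod\ell$ that lies in $D(\kappa)$ and in none of the translates of the second class.

Let $t'\in(\tau-L,\tau]$ be congruent to $a$ modulo $L$. Legibility gives $y_i(t')=1$. Hence $t'\ge1$, and some token $\kappa'=(w';s'_1,\dots)$ active at $t'$ has $(i,r)\in S(w')$ and $a\in D(\kappa')$. By induction $\kappa'$ is sound at $t'$. Since $(i,r)\notin Z(t')$, condition (b) gives an index $j$ with $s'_j\in H$.

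Now $a\in s'_j+U_{\langle w'\rangle,j}$, so this pair must belong to the first class. That is, $\langle w'\rangle=\langle w\rangle$ and $s'_j=s_j$. The word $w'$ is then a rotation of $w$ whose $j$th letter has the same phase, so $w'=w$. It follows that $w\sqsubseteq u_{t'}\preceq u_\tau$ and $s_j\in H$. Thus $\kappa$ is sound at $\tau$.

Next let a token with word $wv$ be active at $t$, where the prefix with word $w$ is legible at $\tau$ and $v$ occurs after $\tau$. That prefix is sound at $\tau$, so
$$wv\sqsubseteq u_\tau v\preceq u_t,$$
which is (a). Condition (b) holds if a date of the prefix lies in $H$, or if a letter of $v$ occurs at a marked time. In the remaining case $S(w)\subseteq Z(\tau)$. Each letter of $v$ is then below $\gamma_{t'}$ for the unmarked time $t'$ at which it occurs, and
$$\delta(Z(t'-1),\gamma_{t'})=Z(t'-1).$$
Taking the letters in turn and using monotonicity, we get $S(wv)\subseteq Z(t)$. This completes the induction.

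Finally, if the output is 1 at $t$, condition (a) gives $b+t\sqsubseteq u_t$ for some $b\in B$. Hence $u_t\in E_t$, and $E$ holds at $t$. ∎

**THEOREM 3.** *The least order of an excitatory net realizing an elastic event equals the width of the event. It is attained with lag two, and is computable from the basis.*

Only the last assertion remains. Rotation acts freely on $W\setminus\{\varepsilon\}$, so we may identify this set with some $[p]\times\mathbb Z_\ell$. Put
$$\delta_0(Z,\gamma)=Z\cup\{wv\in W\setminus\{\varepsilon\}:\ w\in Z\cup\{\varepsilon\},\text{ every letter of }v\text{ is}\le\gamma\}.$$
This is a register. Its content $S_0(w)$ consists of the nonempty members of $W$ that are $\preceq\hat w$. Whether $\hat wz\in E_r$ depends monotonically on $S_0(w)$, so $\delta_0$ serves $E$, and the width is finite.

There are finitely many registers of smaller width. For each, the pairs $(S(w),S_0(w))$ are the reachable states of a finite automaton and can be listed, each with a representative $w$. The set $S_0(w)$ determines the equivalence class of $\hat w$. Each instance of $\hat w\sqsubseteq\hat w'$ is a finite list of inclusions between regular sets. Thus (1) can be decided. ∎

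We now evaluate the order, beginning with events of period one. Here phases can be dropped. Let $P$ be the set of equivalence classes of prolonged words, ordered by $\sqsubseteq$. The *2-dimension* of a finite ordered set is the least $p$ for which it is isomorphic to a family of subsets of $[p]$ under inclusion (Trotter, 1975).

**THEOREM 4.** *For an elastic event of period one, the least excitatory order is at most the 2-dimension of $P$. Equality holds if the event depends only on the number of times each afferent has fired.*

Let $e$ embed $P$ among the subsets of $[p]$. We may suppose that the least element, the class of $\varepsilon$, goes to $\emptyset$. For $\sigma\in P$, let $\sigma c$ be the class obtained by appending $c^N$. Then
$$\delta(Z,c)=Z\cup\bigcup\{e(\sigma c):\ e(\sigma)\subseteq Z\}$$
is a register. Its content $S(w)$ is the image under $e$ of the class of $\hat w$, so it serves $E$.

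Suppose now that only the numbers of impulses matter. Numbers beyond $N$ are immaterial, so $\hat w\equiv A^N$, where $A$ is the union of the volleys of $w$. Call this class $\rho(A)$. If $\rho(A)\sqsubseteq\rho(A')$, then appending $A'^N$ shows that $\rho(A\cup A')=\rho(A')$. For $\sigma\in P$, the union $A_\sigma$ of all $A$ with $\rho(A)\sqsubseteq\sigma$ therefore satisfies $\rho(A_\sigma)=\sigma$.

Given any register serving $E$, regard $A_\sigma$ as a word of one letter and send $\sigma$ to $S(A_\sigma)$. This map preserves order by monotonicity and reflects it by (1). It is thus an embedding of $P$. ∎

**THEOREM 5.** *The least order of an excitatory net is as follows.*

*(i) Let $a_1,\dots,a_k$ be afferents, not necessarily distinct. For the event that they have fired at strictly increasing times, it is the number of maximal runs of equal terms in $a_1\cdots a_k$.*

*(ii) Let $m\ge1$. For the event that at least $k$ of the $n$ afferents have each fired at least $m$ times, it is 1 if $k=1$. If $2\le k\le n$, it is the least $p$ for which $[p]$ has $n$ subsets, none contained in the union of $k-1$ others.*

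*(iii) Let the afferents be the vertices of a bipartite graph with at least one edge. For the event that both ends of some edge have fired, it lies between $\beta$ and $2\beta$, where $\beta$ is the least number of complete bipartite subgraphs covering the edges.*

For (i), let the progress of a word be the length of the longest prefix of $a_1\cdots a_k$ that occurs in it. Words are compared under $\sqsubseteq$ as their progresses are. The progress of a prolonged word ends at the end of a run. If there are $r$ runs, $P$ is therefore a chain of $r+1$ elements, and Theorem 4 gives the upper bound. Presenting the afferents of the successive runs, one letter for each run, passes through the whole chain. By (1), $S$ must increase strictly $r$ times, so the width is at least $r$.

For (ii) with $k=1$, the set $P$ has two elements. Let $k\ge2$, let $|A|=k-1$, and let $j\notin A$. Appending $A^N$ shows that $\{j\}^N\not\sqsubseteq A^N$. Thus $S(\{j\})$ is not contained in $S(A)$, which contains $S(\{i\})$ for every $i\in A$. So the sets $S(\{j\})$ form a family of the stated kind.

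Conversely, given such a family $Q_1,\dots,Q_n$, put $\delta(Z,c)=Z\cup\bigcup_{j\in c}Q_j$. Suppose $S(w)\subseteq S(w')$. Either $w'$ involves at least $k$ afferents, so that $\hat w'$ already satisfies the event, or it involves every afferent that $w$ does. In both cases $\hat w\sqsubseteq\hat w'$.

For (iii), let $a$ range over the left vertices and $b$ over the right. Let $A_b$ be the set of left vertices not adjacent to $b$. For each $i\in[p]$, consider the pairs $(a,b)$ with $i\in S(\{a\})$ and $i\notin S(A_b)$. They form a product set. Each such pair is an edge, since $a\in A_b$ would give $S(\{a\})\subseteq S(A_b)$. Every edge $ab$ arises for some $i$, since appending $\{b\}$ shows that $\{a\}^N\not\sqsubseteq A_b^N$. Hence $p\ge\beta$.

For the upper bound, take one element of the register for each side of each subgraph in a cover, and enter it when a vertex of that side fires. The event, after any continuation, depends monotonically on these elements. ∎

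For example, a thousand impulses of one afferent followed by a thousand of another can be recognized with order two. Four impulses alternating between the two afferents require order four.

The families in (ii) are the superimposed codes of Kautz and Singleton. For $k=2$, Sperner's theorem makes the order the least $p$ with $\binom p{\lfloor p/2\rfloor}\ge n$. For fixed $k\ge3$ and large $n$, it lies between constant multiples of $(k^2/\log k)\log n$ and $k^2\log n$ (D'yachkov and Rykov, 1982).

The number $\beta$ in (iii) is NP-hard to approximate within any constant factor (Chalermsook, Heydrich, Holm and Karrenbauer, 2014). The same is therefore true of the least excitatory order of an elastic event given by its basis.

With period two, a single afferent already exhibits every order.

**THEOREM 6.** *Let $k\ge2$. The event that a single afferent has fired at $k$ increasing times, each differing from the next by an odd number, has least excitatory order $k-1$.*

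The event is elastic of period two. There are two nonsilent letters, one for each phase. The event says that the record, with silent letters deleted, has at least $k$ runs. In particular $\hat w\equiv w$.

Let $z_j$ be an alternating word of length $j$. For a register serving the event, put $T_j=S(z_j)\cup S(z_j+1)$. This set is invariant under rotation, and so is a union of sets $\{i\}\times\mathbb Z_2$. Both alternating words of length $j-1$ occur in each of those of length $j$. Hence $T_{j-1}\subseteq S(z_j+1)\subseteq T_j$.

For $1\le j<k$, an alternating continuation of length $k-j$ shows that $z_j\not\sqsubseteq z_j+1$. Thus $S(z_j)\not\subseteq S(z_j+1)$, and $T_{j-1}\ne T_j$. The width is therefore at least $k-1$.

Conversely, on an impulse at phase $r$, let the register add $(1,r)$, and add $(j+1,r)$ whenever $j<k-1$ and $(j,r+1)$ was present. Then $(j,r)\in S(w)$ just when $w$ has an alternating subsequence of length $j$ ending at phase $r$. The word $w$ has at least $k$ runs just when both $(k-1,0)$ and $(k-1,1)$ are present. Whether $wz$ has at least $k$ runs thus depends monotonically on $S(w)$, and this register of width $k-1$ serves the event. ∎

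## 3. The Theory: Nets with Inhibition.

We now withdraw the third assumption, and let an excited inhibitory synapse prevent its neuron from firing. Since one loop is known to suffice when negation is unrestricted, the point of the next theorem is how little inhibition is needed. It does not assume elasticity.

**THEOREM 7.** *Every event realized by an excitatory net is realized, with a lag greater by four, by a net of order at most one having a single inhibitory synapse.*

Let the given net have $V=[m]$, state $X(t)$, and output neuron $o$. Put $L=2m+4$. Let $t_0$ be the time of the first afferent impulse, and call $T=t_0,\,t_0+L,\,t_0+2L,\dots$ the frame times. We shall produce a signal $y$ that is 1 at $T$ and $T+1$, is 1 at $T+2v+1$ just when $v\in X(T)$, and is otherwise 0. Then
$$f(t)=y(t)\wedge y(t+1)$$
holds exactly at the frame times.

Let $g_{v,j}(T)$ assert that $v$ would fire at $T+j$ if the given net were placed at $T$ in the state $\{v':y(T+2v'+1)=1\}$ and then received the actual input. This is a monotone function of the values of $y$ just named and of $x(T),\dots,x(T+j-1)$. The desired signal satisfies, and is determined by,
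$$
\begin{aligned}
R(t)&=\bigvee_{j=1}^{3}[x(t-j)\ne\emptyset]\ \vee\ \bigvee_{j=4}^{L+3}y(t-j),\\
J(t)&=[x(t)\ne\emptyset]\wedge\neg R(t),\\
y(t)&=J(t)\vee J(t-1)\vee f(t-L)\vee f(t-L-1)\\
&\qquad\vee\bigvee_{v=1}^m\bigl[f(t-L-2v-1)\wedge g_{v,L}(t-L-2v-1)\bigr].
\end{aligned}
$$
Indeed $R(t)$ holds exactly for $t>t_0$, so that $J$ holds only at $t_0$. This supplies the first frame, in which $X(t_0)=\emptyset$. The other terms produce each frame from the preceding one.

Let neurons signal $R(t)$ and $[x(t)\ne\emptyset]$ at time $t+1$. Let a neuron signal $J(t)$ at $t+2$; this one receives the inhibitory synapse. Write the last equation as a disjunction of conjunctions, to be signalled at $t+4$ and $t+3$ respectively. Every value of $y$ used on the right is at least four steps old, so all arguments arrive in time. Every circle passes through the neuron that signals $y$.

Finally, let $g(t)$ assert that $o$ would fire at $t$ if the given net were silent at $t-L$ and then received the actual input. We have $o\in X(t)$ if and only if
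$$g(t)\ \vee\ \bigvee_{j=L}^{2L-1}\bigl[f(t-j)\wedge g_{o,j}(t-j)\bigr].$$
By monotonicity, no term holds unless $o\in X(t)$. The first term is exact when $t-L\le t_0$. At later times one of the $t-j$ is a frame time, and its term is exact. This expression uses $y$ only up to $t-3$, and two further layers of excitatory neurons signal it at $t+4$. ∎

## 4. Consequences.

Order does measure the complexity of behavior in excitatory nets started from rest, and for elastic events we can say what it measures. Take period one. A net of order $p$ can retain no more than $2^p$ distinct impressions of stimuli that are sustained and then withdrawn, and along any one history that impression can advance at most $p$ times. This gives a precise role to the $2^p$ states of the cyclic set considered by McCulloch and Pitts. No such bound applies to transient stimuli. The event that some one of $n$ afferents has fired twice needs $2^n+1$ states in any deterministic automaton, yet an excitatory net of order one realizes it.

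The theorems also separate two uses of inhibition. One is to express negation, for which a monotone event has no need. The other is to keep a clock from being started twice, and this alone can reduce the necessary order from any number to one. The assumption of rest matters for the same reason: a frame already circulating at the outset would do the work of the inhibitory synapse in Theorem 7.

Two limitations should be stated. We have minimized order only; the nets of Theorem 2 have very long circles and many neurons, and we do not know how far these can be reduced. We have also not determined the order of monotone regular events that are not elastic, such as those that prescribe exact intervals or require memory to be erased. The proof of Theorem 2 uses the fact that only boundedly many times are marked, and this need not hold for them. Whether their least excitatory order is computable remains open.

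## Literature

Ameloot, T. J. and J. Van den Bussche. 2015. Positive neural networks in discrete time implement monotone-regular behaviors. *Neural Computation* **27**. arXiv:1502.06094.

Aracena, J. 2008. Maximum number of fixed points in regulatory Boolean networks. *Bull. Math. Biol.* **70**, 1398–1409.

Aracena, J., A. Richard and L. Salinas. 2017. Number of fixed points and disjoint cycles in monotone Boolean networks. *SIAM J. Discrete Math.* **31**, 1702–1725.

Chalermsook, P., S. Heydrich, E. Holm and A. Karrenbauer. 2014. Nearly tight approximability results for minimum biclique cover and partition. *Proc. European Symposium on Algorithms*.

D'yachkov, A. G. and V. V. Rykov. 1982. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii* **18**(3), 7–13.

Friedman, A. D. 1966. Feedback in synchronous sequential switching circuits. *IEEE Trans. Electronic Computers* **EC-15**, 354–367.

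Higman, G. 1952. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) **2**, 326–336.

Kautz, W. H. and R. C. Singleton. 1964. Nonrandom binary superimposed codes. *IEEE Trans. Information Theory* **10**, 363–377.

Kleene, S. C. 1956. Representation of events in nerve nets and finite automata. In *Automata Studies*, 3–41. Princeton University Press.

Massey, J. L. and P. Mathys. 1985. The collision channel without feedback. *IEEE Trans. Information Theory* **31**, 192–204.

McCulloch, W. S. and W. Pitts. 1943. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.* **5**, 115–133.

Trotter, W. T. 1975. Embedding finite posets in cubes. *Discrete Math.* **12**, 165–172.

Unger, S. H. 1957. *A Study of Asynchronous Logical Feedback Networks.* Technical Report 320, M.I.T. Research Laboratory of Electronics.
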